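\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}\,}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the integrated mean squared error rate of wavelet
density estimation for linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that the marginal density of a short memory linear process is
estimated by a truncated wavelet series. Beknazaryan, Sang and Adamic showed that
the integrated mean squared error is $O(n^{-2M\beta/(2M\beta+1)})$, where $M$
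counts nonzero coefficients of the process and $\beta$ measures the decay of the
characteristic function of the innovations. We prove their theorem in full from
two elementary lemmas. The first bounds the variance of the empirical
characteristic function by comparing two products. The second is a sampling
inequality that controls the variance and the bias of the estimator alike.
Neither martingale projections nor Poisson summation are needed, and the proof
works under weaker assumptions on the innovations and the wavelets.

\vskip.2cm\noindent{\bf Keywords}: linear process, wavelet density estimator,
empirical characteristic function, Sobolev--Gallagher inequality
\end{abstract}

\section{Introduction}\label{introduction}
Let $\varepsilon_i$, $i\in\Z$, be independent and identically distributed real
random variables, and let $a_0,a_1,\dots$ be real numbers for which the series
\begin{equation}\label{lp}
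X_n=\sum_{i=0}^{\infty}a_i\varepsilon_{n-i}
\end{equation}
converges almost surely (equivalently, in distribution). Suppose that $X_1$ has a
density $f\in L^2(\R)$. We are concerned with the integrated mean squared error
(IMSE) of the linear wavelet estimator of $f$ based on $X_1,\dots,X_n$.

For a kernel estimator, Plancherel's theorem writes the integrated variance as a
weighted integral of the variance of the empirical characteristic function; see
Watson and Leadbetter (1963). Kernel estimators for linear processes were studied
by Hall and Hart (1990), Wu and Mielniczuk (2002) and Schick and Wefelmeyer
(2008), among others. The last of these papers obtains nearly parametric rates
when infinitely many $a_i$ are nonzero. Sang, Sang and Xu (2018) combined the
Fourier transform with martingale projections to estimate $\int f^2$ when the
innovations may have heavy tails; see also Xiong and Xu (2024).

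A wavelet estimator is not a convolution, so the kernel formula does not apply to
it. Its IMSE rate for the process \eqref{lp} was obtained by Beknazaryan, Sang and
Adamic (2022), whose proof is the only one we know. They expand the squared
wavelet coefficients as integrals over two frequencies $u,v$, bound the
covariances of $e^{\iota uX_i}$ and $e^{\iota vX_j}$ by martingale projections,
and sum over the translations by Poisson's formula. To justify that formula they
prove bounded variation by differentiating infinite products of characteristic
functions. The bias then needs a further splitting into three parts.

Here we give a proof that has none of these steps. The wavelet coefficients of
one level are the values at the integers of a single function $F$, and
\[
\sum_{k\in\Z}F(k)^2\le\int_\R\big(2F^2+F'^2\big).
\]
Since $F$ is a convolution, Plancherel's theorem applies to the right side just
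as it does for a kernel estimator. This one estimate handles both variance and
bias, and it involves only one frequency. The dependence enters only through the
variance of the empirical characteristic function, which we bound directly from
the product formula for characteristic functions.

The tools are classical. The displayed inequality is the Sobolev-type inequality
behind the proof of the large sieve by Gallagher (1967). The comparison of
products is the one used in textbook proofs of the central limit theorem
(Billingsley (1995), Section 27). Working with the product form of the joint
characteristic function of a linear process, and gaining decay from several of
its factors, is also known; see Giraitis, Koul and Surgailis (1996). Belomestny,
Orlova and Panov (2017) make a related covariance computation for L\'evy-driven
moving averages. Under the assumptions of Theorem \ref{main}, the conclusion of
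our Lemma \ref{ecf} follows from Lemma 4.2 of Beknazaryan, Sang and Adamic (2022),
which extends Lemma 7.1 of Sang, Sang and Xu (2018). Our contribution is the short
route to the theorem. We do not rely on any result of the papers cited above.

Section \ref{mainresult} states the theorem and the more general bound that our
argument gives. Section \ref{proofs} contains the proofs.

Throughout, $\iota=\sqrt{-1}$ and $\widehat g(u)=\int_\R e^{-\iota xu}g(x)\,dx$.
We write
\[
\phi_\varepsilon(u)=\E e^{\iota u\varepsilon_1},\qquad
\phi(u)=\E e^{\iota uX_1}=\prod_{i=0}^\infty\phi_\varepsilon(a_iu),\qquad
\phi_n(u)=\frac1n\sum_{i=1}^n e^{\iota uX_i}.
\]
For complex random variables, $\Cov(Y,Z)=\E Y\overline Z-\E Y\,\E\overline Z$ and
$\Var Y=\Cov(Y,Y)$. In particular,
$\Var e^{\iota u\varepsilon_1}=1-|\phi_\varepsilon(u)|^2$. The letter $c$ denotes
finite constants, not always the same, that depend only on the process, the
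wavelets and the exponents in the assumptions.

\section{Main results}\label{mainresult}
For a function $g$ put $g_{jk}(x)=2^{j/2}g(2^jx-k)$. Let $\varphi$ be a real
scaling function and $\psi$ its mother wavelet, so that the functions
$\varphi_{0k}$ and $\psi_{jk}$, $j\ge0$, $k\in\Z$, form an orthonormal basis of
$L^2(\R)$. The coefficients of $f$ in this basis are
$\alpha_{0k}=\E\varphi_{0k}(X_1)$ and $\beta_{jk}=\E\psi_{jk}(X_1)$. Their sample
versions
\[
\hat\alpha_{0k}=\frac1n\sum_{i=1}^n\varphi_{0k}(X_i),\qquad
\hat\beta_{jk}=\frac1n\sum_{i=1}^n\psi_{jk}(X_i)
\]
define the estimator
\begin{equation}\label{estimator}
\hat f_n=\sum_{k\in\Z}\hat\alpha_{0k}\varphi_{0k}
+\sum_{j=0}^{j_n}\sum_{k\in\Z}\hat\beta_{jk}\psi_{jk}.
\end{equation}
We say that $\psi$ has $m$ vanishing moments if $\int_\R x^r\psi(x)\,dx=0$ for
$r=0,\dots,m-1$.

The following two assumptions and theorem are those of Beknazaryan, Sang and
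Adamic (2022).

\begin{assumption}\label{process}
The density $f$ belongs to $L^2(\R)$. At least $M\ge1$ of the coefficients,
including $a_0$, are nonzero. There are $\gamma\in(0,1]$ and $\beta\ge\gamma$ such
that $\sum_{i}|a_i|^\gamma<\infty$ and
\begin{equation}\label{decay}
|u|^\beta\phi_\varepsilon(u)\in L^1(\R)\cap L^\infty(\R).
\end{equation}
\end{assumption}

\begin{assumption}\label{wavelets}
The functions $\varphi$ and $\psi$ are compactly supported and of class $C^2$, and
$\psi$ has $\lceil M\beta\rceil$ vanishing moments.
\end{assumption}

\begin{theorem}\label{main}
Let Assumptions \ref{process} and \ref{wavelets} hold, and let $\phi_\varepsilon$
have a bounded derivative. If $\gamma>1/2$, suppose in addition that
\begin{equation}\label{small}
\E|e^{\iota u\varepsilon_1}-\phi_\varepsilon(u)|^2\le c\,(|u|^{2\gamma}\wedge1),
\qquad u\in\R.
\end{equation}
Then the estimator \eqref{estimator} with
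$j_n=\lceil\frac{\log_2n}{2M\beta+1}\rceil$ satisfies
\[
\E\int_\R\big[\hat f_n(x)-f(x)\big]^2dx=O\Big(n^{-\frac{2M\beta}{2M\beta+1}}\Big).
\]
\end{theorem}

We obtain it as the case $s=M\beta$ of the next statement, which lists what the
proof uses.

\begin{theorem}\label{general}
Suppose that, for some $\gamma\in(0,1]$, $\beta>0$ and $s>0$,
\begin{itemize}
\item[\rm(i)] $\sum_i|a_i|^\gamma<\infty$ and
$1-|\phi_\varepsilon(u)|^2\le c|u|^{2\gamma}$ for all $u$;
\item[\rm(ii)] $|u|^\beta\phi_\varepsilon(u)$ is bounded;
\item[\rm(iii)] $\int_\R|u|^{2s}|\phi(u)|^2du<\infty$;
\item[\rm(iv)] $\varphi$ and $\psi$ are compactly supported and of class $C^1$,
and $\psi$ has $\lceil s\rceil$ vanishing moments.
\end{itemize}
Then, for all integers $n\ge1$ and $j_n\ge0$,
\begin{equation}\label{bound}
\E\int_\R\big[\hat f_n(x)-f(x)\big]^2dx\le c\Big(\frac{2^{j_n}}{n}+2^{-2sj_n}\Big).
\end{equation}
\end{theorem}

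\begin{remark}\normalfont
Theorem \ref{general} does not require $\phi_\varepsilon$ to be differentiable or
integrable, nor does it require $\beta\ge\gamma$. It therefore covers some
innovations that Theorem \ref{main} excludes. For uniform or exponential
innovations, with $\sum_i|a_i|<\infty$ and at least $M$ nonzero coefficients,
(i)--(iii) hold with $\gamma=\beta=1$ and any $0<s<M-1/2$. For symmetric
$\alpha$-stable innovations with $\alpha<1$ and $0<\sum_i|a_i|^{\alpha/2}<\infty$,
they hold with $\gamma=\alpha/2$ and all $\beta,s>0$.
\end{remark}

\section{Proofs}\label{proofs}
We start from the same decomposition as Beknazaryan, Sang and Adamic (2022). By
Parseval's identity the IMSE equals $I_1+I_2+I_3$, where
\[
I_1=\E\sum_{k\in\Z}(\hat\alpha_{0k}-\alpha_{0k})^2,\qquad
I_2=\sum_{j=0}^{j_n}\E\sum_{k\in\Z}(\hat\beta_{jk}-\beta_{jk})^2,\qquad
I_3=\sum_{j>j_n}\sum_{k\in\Z}\beta_{jk}^2.
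\]
Subsection \ref{sub1} proves a lemma about the process and Subsection \ref{sub2} a
lemma about the wavelets. They are combined in Subsection \ref{sub3}.

\subsection{Estimation of $\E|\phi_n(u)-\phi(u)|^2$}\label{sub1}

\begin{lemma}\label{ecf}
If {\rm(i)} and {\rm(ii)} hold, then $\E|\phi_n(u)-\phi(u)|^2\le c/n$ for all
$u\in\R$ and $n\ge1$.
\end{lemma}

\begin{proof}
Let $r_h=\Cov(e^{\iota uX_h},e^{\iota uX_0})$. Then $|r_h|\le1$ and, by
stationarity,
\[
\E|\phi_n(u)-\phi(u)|^2\le\frac2n\sum_{h\ge0}|r_h|.
\]
So it suffices to bound this sum uniformly in $u\ne0$. Since
\[
X_h-X_0=\sum_{i=0}^{h-1}a_i\varepsilon_{h-i}
+\sum_{i=0}^\infty(a_{i+h}-a_i)\varepsilon_{-i}
\]
and $r_h=\E e^{\iota u(X_h-X_0)}-\phi(u)\phi(-u)$, independence gives
\[
r_h=\prod_{i=0}^{h-1}\phi_\varepsilon(a_iu)\cdot
\bigg[\prod_{i=0}^\infty\phi_\varepsilon(a_{i+h}u-a_iu)
-\prod_{i=0}^\infty\phi_\varepsilon(a_{i+h}u)\phi_\varepsilon(-a_iu)\bigg].
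\]
For numbers $z_i,z_i'$ of modulus at most one,
$|\prod z_i-\prod z_i'|\le\sum|z_i-z_i'|$: exchange one factor at a time in the
partial products and pass to the limit. Also, by the Cauchy--Schwarz inequality
and (i),
\[
|\phi_\varepsilon(x-y)-\phi_\varepsilon(x)\phi_\varepsilon(-y)|
=|\Cov(e^{\iota x\varepsilon_1},e^{\iota y\varepsilon_1})|\le c|xy|^\gamma .
\]
Hence
\begin{equation}\label{cov}
|r_h|\le c\bigg(|u|^{2\gamma}\prod_{i=0}^{h-1}|\phi_\varepsilon(a_iu)|\bigg)
\sum_{i=0}^\infty|a_ia_{i+h}|^\gamma .
\end{equation}
If there is an $L$ with $a_i=0$ for all $i\ge L$, then $r_h=0$ for $h\ge L$, and
$\sum_h|r_h|\le L$. Otherwise, choose $L$ so that $a_0,\dots,a_{L-1}$ include
$N\ge2\gamma/\beta$ nonzero terms. For $h\ge L$, condition (ii) shows that the
product in \eqref{cov} is at most $c(1\wedge|u|^{-N\beta})\le c|u|^{-2\gamma}$.
Therefore
\[
\sum_{h\ge0}|r_h|\le L+c\sum_{h\ge L}\sum_{i\ge0}|a_ia_{i+h}|^\gamma
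\le L+c\bigg(\sum_{i\ge0}|a_i|^\gamma\bigg)^2,
\]
which is finite and does not depend on $u$.
\end{proof}

\subsection{A sampling inequality for wavelet coefficients}\label{sub2}
Let $g$ be a real, compactly supported function of class $C^1$, and put
\[
w_g(t)=(1+t^2)|\widehat g(t)|^2=|\widehat g(t)|^2+|\widehat{g'}(t)|^2 .
\]
As $g$ and $g'$ lie in $L^1(\R)\cap L^2(\R)$, the weight $w_g$ is bounded and
integrable. Under (iv) we also have
\begin{equation}\label{weight}
w_\psi(t)\le c|t|^{2s},\qquad t\in\R.
\end{equation}
Indeed, Taylor's formula for $e^{-\iota xt}$ and the vanishing moments give
$|\widehat\psi(t)|\le c|t|^{\lceil s\rceil}$. This proves \eqref{weight} for
$|t|\le1$, and for $|t|>1$ it holds because $w_\psi$ is bounded.

\begin{lemma}\label{sampling}
Let $g$ be as above, let $\nu$ be a finite signed measure on $\R$, and put
$\Phi(u)=\int_\R e^{\iota uy}\,\nu(dy)$. Then, for every $j\ge0$,
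\[
\sum_{k\in\Z}\bigg(\int_\R g_{jk}\,d\nu\bigg)^2
\le\int_\R w_g(2^{-j}u)\,|\Phi(u)|^2\,du .
\]
\end{lemma}

\begin{proof}
The left side is $\sum_kF(k)^2$, where
\[
F(x)=2^{j/2}\int_\R g(2^jy-x)\,\nu(dy).
\]
The function $F$ is of class $C^1$, and both $F$ and $F'$ are bounded and
integrable. Fubini's theorem gives
$|\widehat F(t)|^2=2^j|\widehat g(t)|^2|\Phi(2^jt)|^2$. For $x\in[k,k+1]$,
\[
F(k)^2=F(x)^2-\int_k^x2FF'\le F(x)^2+\int_k^{k+1}\big(F^2+F'^2\big).
\]
Integrate over $x\in[k,k+1]$, sum over $k$ and apply Plancherel's theorem:
\[
\sum_{k\in\Z}F(k)^2\le\int_\R\big(2F^2+F'^2\big)
=\frac1{2\pi}\int_\R(2+t^2)|\widehat F(t)|^2dt
\le2^j\int_\R w_g(t)|\Phi(2^jt)|^2dt .
\]
It remains to substitute $u=2^jt$.
\end{proof}

\subsection{Estimation of $I_1$, $I_2$ and $I_3$}\label{sub3}

\begin{proof}[Proof of Theorem \ref{general}]
Let $\mu$ be the law of $X_1$ and let $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$.
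Apply Lemma \ref{sampling} to $\nu=\mu_n-\mu$, for which $\Phi=\phi_n-\phi$.
Taking expectations and using Lemma \ref{ecf}, we get
\[
I_1+I_2\le\frac cn\bigg(\int_\R w_\varphi(u)\,du
+\sum_{j=0}^{j_n}\int_\R w_\psi(2^{-j}u)\,du\bigg)\le\frac{c\,2^{j_n}}{n}.
\]
Now apply Lemma \ref{sampling} to $\nu=\mu$, for which $\Phi=\phi$. By
\eqref{weight} and (iii),
\[
I_3\le c\sum_{j>j_n}2^{-2sj}\int_\R|u|^{2s}|\phi(u)|^2du\le c\,2^{-2sj_n}.
\]
Adding the two bounds gives \eqref{bound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We check (i)--(iv) with $s=M\beta$. Conditions (ii) and (iv), and the summability
in (i), are contained in the assumptions. For $\gamma>1/2$, the inequality in (i)
follows from \eqref{small}. For $\gamma\le1/2$, the bounded derivative gives
\[
1-|\phi_\varepsilon(u)|^2\le1\wedge2|1-\phi_\varepsilon(u)|
\le c(1\wedge|u|)\le c|u|^{2\gamma}.
\]
For (iii), take $M$ nonzero coefficients $a_{i_1},\dots,a_{i_M}$. Then
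\[
|u|^{s}|\phi(u)|\le\prod_{m=1}^M\Big(|u|^\beta|\phi_\varepsilon(a_{i_m}u)|\Big).
\]
Each factor is bounded and integrable by \eqref{decay}, so the product is square
integrable.

Thus \eqref{bound} holds. The chosen $j_n$ satisfies
$n^{1/(2s+1)}\le2^{j_n}\le2n^{1/(2s+1)}$, so both terms on the right of
\eqref{bound} are $O(n^{-2s/(2s+1)})$, which is the asserted rate.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Beknazaryan, A., Sang, H. and Adamic, P. (2022). On the integrated mean
squared error of wavelet density estimation for linear processes.
arXiv:2211.09594.

\item Belomestny, D., Orlova, T. and Panov, V. (2017). Statistical inference for
moving-average L\'evy-driven processes: Fourier-based approach. arXiv:1702.02794.

\item Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley, New
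York.

\item Gallagher, P. X. (1967). The large sieve. \emph{Mathematika} \textbf{14},
14--20.

\item Giraitis, L., Koul, H. L. and Surgailis, D. (1996). Asymptotic normality of
regression estimators with long memory errors. \emph{Statist. Probab. Lett.}
\textbf{29}, 317--335.

\item Hall, P. and Hart, J. D. (1990). Convergence rates in density estimation
for data from infinite-order moving average processes. \emph{Probab. Theory
Related Fields} \textbf{87}, 253--274.

\item Sang, H., Sang, Y. and Xu, F. (2018). Kernel entropy estimation for linear
processes. \emph{J. Time Series Anal.} \textbf{39}, 563--591. arXiv:1712.00196.

\item Schick, A. and Wefelmeyer, W. (2008). Convergence rates in weighted $L_1$
spaces of kernel density estimators for linear processes. \emph{ALEA} \textbf{4},
117--129.

\item Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the
probability density, I. \emph{Ann. Math. Statist.} \textbf{34}, 480--491.

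\item Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear
processes. \emph{Ann. Statist.} \textbf{30}, 1441--1459.

\item Xiong, Y. and Xu, F. (2024). Kernel entropy estimation for linear processes
II. arXiv:2403.19395.
\end{list}

\end{document}
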